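# Projected iterated Tikhonov in general form with optimal worst-case cost under conditional stability

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection methods for Tikhonov regularization with a forward matrix $A$ and a regularization matrix $L$ often use a Krylov subspace generated either by $A$ alone or by the problem in standard form. We show that neither choice is optimal in the worst case, and we construct a subspace that is. The construction requires a noise bound $\delta$, a scaling of $A$ and $L$, and solves with shifts of $L^TL$. Under a source condition of any order, the resulting method satisfies the error bound of unprojected iterated Tikhonov regularization. If a Hölder stability estimate holds, whose exponent need not be known, the method reaches the optimal error level $\varepsilon$ with $O(\varepsilon/\delta)$ products with $A$ and $A^T$. No deterministic method has a worst-case cost of lower order. The same holds under logarithmic stability when the order of the source condition is positive.

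**Keywords** Inverse problems · Iterated Tikhonov regularization · Solution subspace · Conditional stability · Complexity

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ be a large ill-conditioned matrix, possibly rank-deficient. We wish to recover a vector $x^\dagger$ from data $b^\delta$ that satisfy

$$\|Ax^\dagger-b^\delta\|\le\delta, \tag{1}$$

where $\delta>0$ is known and $\|\cdot\|$ is the Euclidean norm. Prior information enters through a regularization matrix $L$. With $M=L^TL$, iterated Tikhonov regularization in general form reads

$$\bar x^{(k+1)}=\bar x^{(k)}+(A^TA+\mu_kM)^{-1}A^T(b^\delta-A\bar x^{(k)}),\qquad \bar x^{(0)}=0. \tag{2}$$

The discrepancy principle selects the first iterate whose residual norm is at most $\tau\delta$, where $\tau>1$ is fixed. We assume that the matrices are scaled so that

$$\|Ax\|\le\|x\|\le\|Lx\|\qquad\text{for all }x. \tag{3}$$

This requires an upper bound for $\|A\|$ and a lower bound for the smallest singular value of $L$. Matrices $L$ with a null space are treated at the end of Section 3.

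The accuracy of (2) depends on the smoothness of $x^\dagger$ and on the stability of the pair $\{A,L\}$. Let $\bar A=AM^{-1/2}$. Smoothness is expressed by the source condition

$$M^{1/2}x^\dagger=(\bar A^T\bar A)^\nu w,\qquad \|w\|\le E,\qquad \nu\ge0,\quad E\ge\delta. \tag{4}$$

For $\nu=0$ this says only that $\|Lx^\dagger\|\le E$. We write

$$D=(E/\delta)^{1/(2\nu+1)},\qquad \rho=\delta D. \tag{5}$$

Stability is measured by the modulus

$$\omega(t,r)=\max\{\|x\|:\ \|Ax\|\le t,\ \|Lx\|\le r\}.$$

For geometrically decreasing $\mu_k$, the selected iterate has error $O(\rho)$ in the norm $\|L\cdot\|$; see Hanke and Groetsch [2]. Its Euclidean error is therefore $O(\omega(\delta,\rho))$.

For large problems, (2) is carried out in a solution subspace. The two classical choices are the endpoints of the family of Krylov subspaces

$$\mathcal K_p^\gamma=\mathcal K_p(P_\gamma^{-1}A^TA,\;P_\gamma^{-1}A^Tb^\delta),\qquad P_\gamma=(1-\gamma)I+\gamma M,\quad 0\le\gamma\le1.$$

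The value $\gamma=0$ gives the Golub–Kahan subspace, which is independent of $L$ [3, 4]. The value $\gamma=1$ corresponds to transformation to standard form, or priorconditioning [5].

Buccini, Gazzola, Onisk, Pasha, and Reichel [1] base the Golub–Kahan version of their projected iterated Tikhonov (PIT) method on $\gamma=0$ and on the parameter rule of Donatelli and Hanke [6]. In a tomography experiment they find that $\gamma=1$ converges more slowly. Their analysis concerns a reduced problem of fixed dimension. It leaves open which subspace retains the accuracy of (2), and how many matrix-vector products are needed to find it.

This paper answers both questions in the worst-case sense. We construct a PIT method that has error $O(\omega(\delta,\rho))$ for every pair satisfying (3) and every $\nu\ge0$, without knowledge of $\nu$, $E$, or $\omega$ (Theorem 5). Suppose in addition that a conditional stability estimate [7] of Hölder type holds,

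$$\|x\|\le\Gamma\|Ax\|^\theta\|Lx\|^{1-\theta}\quad\text{for all }x,\qquad 0<\theta<1. \tag{6}$$

The best possible worst-case error is then of order $\varepsilon=\delta^\theta\rho^{1-\theta}$. The method attains it with $O(\varepsilon/\delta)=O(D^{1-\theta})$ products with $A$ and $A^T$, and as many solves with shifts of $M$ (Corollary 6). No deterministic method needs fewer products in order of magnitude, whatever it computes with $L$ (Theorem 8). For $\nu>0$, the matching bounds also cover logarithmic stability.

The method varies its shift, and Theorem 9 shows that no fixed $\gamma$ can achieve the same cost. Table 1 gives the comparison.

**Table 1** Worst-case number of products needed for an error of order $\varepsilon$, for $\nu=0$ and problems satisfying (6) with $\Gamma=5$

| Solution subspace | Order of the number of products |
|---|---|
| Independent of $L$ ($\gamma=0$) | no number suffices |
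| Standard form ($\gamma=1$) | at least $D$ |
| Best $\gamma$ fixed in advance | $D^{1-\theta/2}$, up to a logarithm |
| Algorithm 2 | $D^{1-\theta}$ |
| Any deterministic method | at least $D^{1-\theta}$ |

For $L=I$, the optimal cost is classical and is attained by the conjugate gradient (CG) method for the normal equations; see [8, Chap. 7] and Nemirovsky [9]. Our lower bound adapts Nemirovsky's adversary argument. Faster iterations are available when a spectrally equivalent approximation of $A$ is known [6], or when $A$ is smoothing in a known Hilbert scale [10]. We assume neither. Other subspaces for general-form problems are described in [11, 12]. As Li [12] notes, a shift of $M$ has been used as a priorconditioner, with the shift chosen by trial.

The closest upper bounds come from restarted first-order methods [13–15]. If a tight bound for $\|Lx^\dagger\|$ is supplied, these methods can be applied to least squares over the corresponding ellipsoid, which leads to the exponent $1-\theta$ for $\nu=0$. The discrepancy principle supplies no such bound. We instead verify that each step of (2) has been computed accurately, and the main technical point is to do so without losing a logarithmic factor.

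The verification uses a dual error bound of Prager–Synge type [16]; see [17] for a recent use of duality gaps in regularization. Its construction through a sequence of regularized problems is akin to the accumulative regularization of Lan, Ouyang, and Zhang [18].

Section 2 describes the method, and Section 3 bounds its error and cost. Section 4 contains the examples that give the lower bounds. Section 5 concludes.

## 2 The solution subspace and the new PIT method

For a symmetric positive definite matrix $G$, let $\|x\|_G=(x^TGx)^{1/2}$. We use the notation

$$\mu_k=4^{-k},\qquad H_k=A^TA+\mu_kM,\qquad M_j=M+4^jI,\qquad |g|_j=\|g\|_{M_j^{-1}}.$$

A *product* is a multiplication of a vector by $A$ or $A^T$. A *solve* is an application of some $M_j^{-1}$. Solves do not involve $A$, and they are inexpensive when, for instance, $L$ is banded or is diagonalized by a fast transform. Arithmetic is exact throughout.

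Step $k$ of (2) requires the solution of $H_kh=A^Tr$, where $r$ is the current residual. We apply MINRES with a preconditioner $M_J$, $0\le J\le k$. After $p$ steps from zero, it returns the vector

$$h\in\mathcal K_p(M_J^{-1}H_k,\;M_J^{-1}A^Tr)$$

that minimizes $|g|_J$, where $g=A^Tr-H_kh$.

The error of $h$ in the $H_k$-norm equals $\|g\|_{H_k^{-1}}$. The computable quantity $2^k|g|_J$ controls this error if $\mu_k4^J$ is at most the smallest eigenvalue of $H_k$, but that eigenvalue is unknown. The unconditional bound $2^k\|g\|_{M^{-1}}$ may be about $2^J$ times larger, and relying on it would put a logarithmic factor into our cost bound. Algorithm 1 avoids this by removing the shift one level at a time.

**Algorithm 1** Verification sweep.

*Input:* $g\in\mathbb R^n$ and integers $0\le J\le k$.

1. Set $g_J=g$. Allow a total of $3\cdot2^{k-J}$ CG steps.
2. For $j=J,J-1,\dots,1$:
   - Set $f_j=4^jM_j^{-1}g_j$.
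   - Starting from $u=0$, apply CG to minimize
   $$F_j(u)=|f_j-A^Tu|_{j-1}^2+\mu_k\|u\|^2 .$$
   Take at least one step, and stop at the first iterate $u_j$ with $F_j(u_j)\le\frac14|g_j|_j^2$. If the allowance runs out first, return *failure*.
   - Set $g_{j-1}=f_j-A^Tu_j$.
3. Return *success*.

The CG iteration is applied to the system $(AM_{j-1}^{-1}A^T+\mu_kI)u=AM_{j-1}^{-1}f_j$. Each of its steps costs a bounded number of products and solves.

The main algorithm tries decreasing shifts, and doubles the work at each trial, until the accuracy of the step is verified.

**Algorithm 2** PIT with varying shifts.

*Input:* $A$, $L$, $b^\delta$, $\delta$, and $\tau>1$.

Set $x^{(0)}=0$, $\mathcal V=\{0\}$, and $\eta=(\tau-1)\delta/4$. For $k=0,1,2,\dots$:

1. Set $r^{(k)}=b^\delta-Ax^{(k)}$. If $\|r^{(k)}\|\le\tau\delta$, return $x^*=x^{(k)}$.
2. Set $\ell_k=\lceil2\log_2(3\|r^{(k)}\|/\eta)\rceil$.
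3. For $J=k,k-1,\dots,0$:
   - Apply $\ell_k2^{k-J}$ steps of MINRES with preconditioner $M_J$ to $H_kh=A^Tr^{(k)}$, starting from zero. Add the Krylov subspace to $\mathcal V$, and set $g=A^Tr^{(k)}-H_kh$.
   - If $2^k|g|_J\le\eta/3$ and Algorithm 1 succeeds for $(g,J,k)$, go to step 4.
4. Set $x^{(k+1)}=x^{(k)}+h^{(k)}$, where $h^{(k)}$ minimizes $\|Ah-r^{(k)}\|^2+\mu_k\|Lh\|^2$ over $h\in\mathcal V$.

Step 4 is a projected Tikhonov step as in [1]. It needs no further products, because the images under $A$ of vectors spanning $\mathcal V$ have already been computed. The results below also hold if $h^{(k)}$ is simply the accepted MINRES iterate, in which case $\mathcal V$ need not be stored.

## 3 Convergence and cost analysis

We first show that a successful sweep gives a valid error bound. We then show that a trial succeeds once it is given enough work. Assumption (3) is in force throughout, and $\preceq$ denotes the order of symmetric matrices.

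In Algorithm 1, let $y_j=M_j^{-1}g_j$. Then

$$g_j=f_j+My_j,\qquad \|Ly_j\|^2+4^{-j}\|f_j\|^2=|g_j|_j^2. \tag{7}$$

**Lemma 1** *If Algorithm 1 succeeds, then $\|g\|_{H_k^{-1}}\le3\cdot2^k|g|_J$.*

*Proof* The stopping test at level $j$ gives

$$|g_{j-1}|_{j-1}\le\tfrac12|g_j|_j,\qquad \|u_j\|\le\tfrac12\,2^k|g_j|_j.$$

Hence $|g_j|_j\le2^{j-J}|g|_J$. By (7), we have $\|Ly_j\|\le|g_j|_j$ and

$$g=g_0+\sum_{j=1}^J(A^Tu_j+My_j).$$

Since $H_k\succeq A^TA$ and $H_k\succeq\mu_kM\succeq\frac12\mu_kM_0$, we have

$$\|A^Tu\|_{H_k^{-1}}\le\|u\|,\qquad \|My\|_{H_k^{-1}}\le2^k\|Ly\|,\qquad \|g_0\|_{H_k^{-1}}\le\sqrt2\,2^k|g_0|_0 .$$

Therefore

$$\|g\|_{H_k^{-1}}\le2^k|g|_J\Big(\sqrt2\,2^{-J}+\frac32\sum_{j=1}^J2^{j-J}\Big)\le3\cdot2^k|g|_J.\qquad\square$$

The cost is governed by the quantities

$$\Omega_i=\max\{1,\|H_i^{-1}\|^{1/2}\},\qquad S_k=\sum_{i=0}^k\Omega_i,$$

which the algorithm does not know. If $\|x\|_{H_i}\le1$, then $\|Ax\|\le1$ and $\|Lx\|\le2^i$. Also, $H_{i+1}\succeq\frac14H_i$. Thus

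$$\Omega_i\le\max\{1,\omega(1,2^i)\},\qquad \Omega_{i+1}\le2\Omega_i. \tag{8}$$

**Lemma 2** *Let $N=2^{k-J}$. If $N\ge\Omega_k$ or $J=0$, then the vector $g$ in step 3 of Algorithm 2 satisfies $2^k|g|_J\le\eta/3$.*

*Proof* Let $P=\mu_kM_J=\mu_kM+N^{-2}I$, so that $\|g\|_{P^{-1}}=2^k|g|_J$. Either hypothesis gives $N^{-2}I\preceq H_k$, and hence $P\preceq2H_k$. Moreover, $H_k\preceq I+\mu_kM\preceq N^2P$. The spectrum of $T=P^{-1/2}H_kP^{-1/2}$ therefore lies in $[\frac12,N^2]$.

Write $P^{-1/2}A^Tr^{(k)}=T^{1/2}z$. Then $\|z\|=\|A^Tr^{(k)}\|_{H_k^{-1}}\le\|r^{(k)}\|$. The formula

$$Q(N^2\sin^2\xi)=\frac{\sin((2N+1)\xi)}{(2N+1)\sin\xi}$$

defines a polynomial of degree $N$ with $Q(0)=1$ and $|Q(t)|\le1/(2\sqrt t)$ on $(0,N^2]$. Comparing MINRES with the residual polynomial $Q^{\ell_k}$ gives

$$\|g\|_{P^{-1}}\le\max_{1/2\le t\le N^2}\sqrt t\,|Q(t)|^{\ell_k}\,\|r^{(k)}\|\le2^{-\ell_k/2}\|r^{(k)}\|\le\eta/3.\qquad\square$$

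The next lemma is the key estimate. Each level of the sweep costs only as much as the conditioning of the corresponding matrix $H_i$, $i\le k$, requires.

**Lemma 3** *If $N=2^{k-J}\ge4S_k$, then Algorithm 1 succeeds for every $g$.*

*Proof* Fix a level $j\in\{1,\dots,J\}$. Put $i=j+k-J$, $\Omega=\Omega_i$, and $s=|g_j|_j$. Then $i\le k$, $\mu_i4^j=N^{-2}$, and $\Omega\le N/4$. We show that this level takes at most $12\Omega$ steps.

Introduce the comparison functional

$$G(u)=|f_j-A^Tu|_{j-1}^2+\alpha\|u\|^2,\qquad \alpha=\frac1{16\,\Omega^24^j}.$$

Since $\alpha\ge\mu_i\ge\mu_k$, we have $F_j\le G$.

To bound the minimum of $G$, let $y=H_i^{-1}f_j$. By (7), $\|f_j\|\le2^js$, so

$$\|Ay\|^2+\mu_i\|Ly\|^2=f_j^TH_i^{-1}f_j\le\Omega^24^js^2.$$

For $u=Ay$ this gives $\alpha\|u\|^2\le s^2/16$. Furthermore, $f_j-A^Tu=\mu_iMy$, and thus

$$|f_j-A^Tu|_{j-1}^2\le\mu_i^2\|Ly\|^2\le(\Omega/N)^2s^2\le s^2/16.$$

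Hence $\min G\le s^2/8$. We also have $G(0)\le4^{1-j}\|f_j\|^2\le4s^2$.

The condition number of $AM_{j-1}^{-1}A^T+\alpha I$ is at most $1+4^{1-j}/\alpha\le81\Omega^2$. For a system with condition number at most $\kappa$, $p$ steps of CG multiply the energy norm of the error by at most $2e^{-2p/\sqrt\kappa}$; see [19, Chap. 6]. For $p\ge11\Omega$, the $p$th CG iterate $\tilde u$ for $G$ therefore satisfies

$$G(\tilde u)\le s^2/8+16e^{-4p/(9\Omega)}s^2\le s^2/4 .$$

The linear systems for $F_j$ and $G$ have the same right-hand side, and their matrices differ by a multiple of $I$. They generate the same Krylov subspaces. Since CG minimizes $F_j$ over these subspaces and $F_j\le G$, level $j$ ends within $\lceil11\Omega\rceil\le12\Omega$ steps.

Different levels correspond to different indices $i$. The whole sweep thus takes at most $12S_k\le3N$ steps. $\square$

We can now compare Algorithm 2 with the unprojected iteration.

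**Proposition 4** *Iteration $k$ of Algorithm 2 uses at most $c\,\ell_kS_k$ products and solves, where $c$ is an absolute constant. If $\bar x^{(k)}$ is defined by (2) with $\mu_k=4^{-k}$, then every computed iterate satisfies*

$$\|A(x^{(k)}-\bar x^{(k)})\|\le2\eta,\qquad \|L(x^{(k)}-\bar x^{(k)})\|\le2^k\eta. \tag{9}$$

*Proof* The trials have $N=2^{k-J}=1,2,4,\dots$, and each costs $O(\ell_kN)$. By Lemmas 2 and 3, a trial is accepted if $N\ge4S_k$. A trial with $J=0$ is also accepted, since its sweep is empty. So some trial with $N<8S_k$ is accepted, and the cost bound follows by summation.

By Lemma 1, the accepted vector $h\in\mathcal V$ lies within $\eta$ of $H_k^{-1}A^Tr^{(k)}$ in the $H_k$-norm. Step 4 minimizes this distance over $\mathcal V$. Hence

$$h^{(k)}=H_k^{-1}A^Tr^{(k)}+d^{(k)},\qquad \|d^{(k)}\|_{H_k}\le\eta.$$

The differences $e^{(k)}=x^{(k)}-\bar x^{(k)}$ satisfy $e^{(0)}=0$ and $e^{(k+1)}=\mu_kH_k^{-1}Me^{(k)}+d^{(k)}$. For $k\ge1$ and any vector $e$,

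$$\|\mu_kH_k^{-1}Me\|_{H_k}^2=\mu_k^2e^TMH_k^{-1}Me\le\mu_ke^TMe\le\tfrac14\|e\|_{H_{k-1}}^2 .$$

By induction, $\|e^{(k)}\|_{H_{k-1}}\le2\eta$ for $k\ge1$. This implies (9). $\square$

**Theorem 5** *Assume (1), (3), and (4). Then Algorithm 2 terminates, and*

$$\|Ax^*-b^\delta\|\le\tau\delta,\qquad \|L(x^*-x^\dagger)\|\le c\rho,\qquad \|x^*-x^\dagger\|\le c\,\omega(\delta,\rho).$$

*The number of products, the number of solves, and the dimension of $\mathcal V$ are at most*

$$c\sum_{i=0}^{\lfloor\log_2D\rfloor}(i+1)^2\max\Big\{1,\frac{\omega(\delta,2^{-i}\rho)}{\delta}\Big\}. \tag{10}$$

*The constant $c$ depends only on $\nu$ and $\tau$.*

*Proof* Below, $c$ denotes constants that depend only on $\nu$ and $\tau$. The filter estimates are the standard ones for (2), cf. [2].

*Filter estimates.* Let $R_k(t)=\prod_{j<k}(1+4^jt)^{-1}$. For each $a\ge0$ there is a constant $c_a$ such that

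$$t^aR_k(t)\le c_a4^{-ka},\qquad 0\le t\le1,\quad k\ge0. \tag{11}$$

This is clear for $t\le4^{-k}$. Otherwise $4^{-i}<t\le4^{1-i}$ for some $1\le i\le k$. With $d=k-i$, the factors with $j\ge i$ give

$$t^aR_k(t)\le4^{-ka}\,4^{a(d+1)-d(d-1)/2},$$

and the last factor is bounded in $d$. We also have, for $t>0$,

$$\frac{(1-R_k(t))^2}{t}\le\frac{1-R_k(t)}{t}\le\sum_{j<k}4^j\le4^k. \tag{12}$$

*Termination.* The residual of (2) is $R_k(\bar A\bar A^T)b^\delta$, and $\|\bar A\|\le1$. Using (1), (4), (9), and (11) with $a=\nu+\frac12$, we obtain

$$\|r^{(k)}\|\le\tfrac12(\tau+1)\delta+c\,\delta\,(2^{-k}D)^{2\nu+1}.$$

Let $K=\lfloor\log_2D\rfloor$. It follows that the algorithm stops at an index $k_*\le K+c$, and that

$$\ell_k\le c\,(1+\max\{K-k,0\}). \tag{13}$$

*Error.* Let $z=R_{k_*}(\bar A^T\bar A)M^{1/2}x^\dagger$. By (1) and (12),

$$\|M^{1/2}(x^\dagger-\bar x^{(k_*)})-z\|\le2^{k_*}\delta.$$

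The stopping rule and (9) give

$$\|\bar Az\|=\|R_{k_*}(\bar A\bar A^T)Ax^\dagger\|\le\tau\delta+2\eta+\delta.$$

Since $z=(\bar A^T\bar A)^\nu R_{k_*}(\bar A^T\bar A)w$, Hölder's inequality in an eigenbasis of $\bar A^T\bar A$ yields

$$\|z\|\le E^{1/(2\nu+1)}\|\bar Az\|^{2\nu/(2\nu+1)}\le c\rho .$$

Because $2^{k_*}\delta\le c\rho$, another use of (9) gives $\|L(x^*-x^\dagger)\|\le c\rho$. Moreover, $\|A(x^*-x^\dagger)\|\le(\tau+1)\delta$. The Euclidean bound follows, since $\omega$ is nondecreasing in both arguments and homogeneous of degree one.

*Cost.* By (8), $S_{k+1}\le3S_k$. Together with (13), this gives

$$\sum_{k<k_*}\ell_kS_k\le c\sum_{k=0}^K(K-k+1)S_k\le c\sum_{i=0}^K(i+1)^2\,\Omega_{K-i}.$$

Finally, $\omega(1,2^{K-i})\le\omega(\delta,2^{-i}\rho)/\delta$. Now (10) follows from Proposition 4 and (8). $\square$

To discuss optimality we need classes of problems. Call $\varphi:(0,\infty)^2\to(0,\infty)$ a *stability function* if it is nondecreasing in both arguments, homogeneous of degree one, and satisfies $\varphi(1,1)=1$. Given $\nu$, $E$, $\delta$, and $\Gamma\ge1$, let $\mathcal C(\varphi,\Gamma)$ be the set of problems $(A,L,x^\dagger,b^\delta)$, of all dimensions, that satisfy (1), (3), (4), and $\omega\le\Gamma\varphi$. Put

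$$\varepsilon=\varphi(\delta,\rho),$$

and note that $\delta\le\varepsilon\le\rho$.

**Corollary 6** *Suppose that for some $\beta>0$ and $c_\varphi\ge1$,*

$$\varphi(1,tr)\le c_\varphi t^\beta\varphi(1,r)\qquad\text{whenever } r\ge1,\ \ 1/r\le t\le1. \tag{14}$$

*On $\mathcal C(\varphi,\Gamma)$, Algorithm 2 has error at most $c\Gamma\varepsilon$ and uses at most $c\Gamma\varepsilon/\delta$ products and solves. The constant $c$ depends only on $\nu$, $\tau$, $\beta$, and $c_\varphi$.*

*Proof* In (10) we have $2^{-i}D\ge1$. The maximum is therefore at most $\Gamma\varphi(1,2^{-i}D)\le\Gamma c_\varphi2^{-i\beta}\varepsilon/\delta$, and the series $\sum(i+1)^22^{-i\beta}$ converges. $\square$

Condition (14) holds with $\beta=1-\theta$ for the Hölder function $\varphi_\theta(t,r)=t^\theta r^{1-\theta}$, which corresponds to (6). It holds with $\beta=\frac12$ for the logarithmic functions

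$$\varphi(t,r)=r\big(1+a^{-1}\max\{0,\log(r/t)\}\big)^{-a},\qquad a>0.$$

Theorem 5 is also informative for underdetermined problems. Suppose that $A$ consists of rows of the identity, and that a sampling inequality $\|x\|\le\Gamma(\|Ax\|+h\|Lx\|)$ holds with $\Gamma\ge1$ and a small $h>0$. Then (10) is at most $c\Gamma(hD+\log^3(2D))$. In this case $\mathcal K_p^0=\operatorname{span}\{A^Tb^\delta\}$, so the Golub–Kahan subspace leaves every unobserved entry equal to zero.

*Regularization matrices with a null space.* Let $\mathcal W=\mathcal N(L)$ satisfy $\mathcal W\cap\mathcal N(A)=\{0\}$, let $\|A\|\le1$, and let the positive singular values of $L$ be at least one. Denote by $\Pi$ the orthogonal projector onto $(A\mathcal W)^\perp$. Apply Algorithm 2 to the pair $\{\Pi A,L\}$ on $\mathcal W^\perp$ with data $\Pi b^\delta$. Then add to the output the element of $\mathcal W$ that minimizes the residual. This costs $\dim\mathcal W$ extra products.

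The residual norm and $\|L(x^*-x^\dagger)\|$ equal those of the reduced problem. For each $x\in\mathcal W^\perp$ there is $v\in\mathcal W$ with $A(x+v)=\Pi Ax$, and $\|x+v\|\ge\|x\|$. So the modulus of the reduced pair is at most $\omega$. Theorem 5 therefore remains valid, with (4) imposed on the reduced problem.

## 4 Worst-case examples

The error level $\varepsilon$ cannot be improved. For any $\delta',\rho'>0$, monotonicity and homogeneity give

$$\varphi(\delta',\rho')\min\{t/\delta',\,r/\rho'\}\le\varphi(t,r). \tag{15}$$

Hence the two scalar problems with $A=\delta/\varepsilon$, $L=\rho/\varepsilon$, $b^\delta=0$, and $x^\dagger=\pm\varepsilon$ belong to $\mathcal C(\varphi,1)$. Every method has error at least $\varepsilon$ on one of them.

The lower bounds for the cost use a bidiagonal matrix. We write $e_1,e_2,\dots$ for the coordinate vectors.

**Lemma 7** *Let $0<\sigma\le\frac18$. There are a square lower bidiagonal matrix $B$ with singular values in $[\sigma,1]$ and a unit vector $y$ such that $By$ and $B^TBy$ are multiples of $e_1$, and*

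$$\sum_{i>p}y_i^2\ge\tfrac14\qquad\text{for all integers }0\le p\le1/(8\sigma).$$

*Proof* Let $q=1-2\sigma$, and choose the order $n_0$ so that $q^{2n_0}\le\frac14$. Let $B$ have diagonal entries $\frac12$ and subdiagonal entries $-\frac q2$. Its singular values lie between $(1-q)/2$ and $(1+q)/2$.

Take $y$ proportional to $(1,q,\dots,q^{n_0-1})^T$. Then $By=\frac12y_1e_1$ and $B^Te_1=\frac12e_1$. Since $q^{2p}\ge1-4\sigma p\ge\frac12$, we have $p<n_0$ and

$$\sum_{i>p}y_i^2=\frac{q^{2p}-q^{2n_0}}{1-q^{2n_0}}\ge\frac14.\qquad\square$$

A *deterministic method* is given $L$, $b^\delta$, $\delta$, and all parameters of the class. It may perform arbitrary computations, but it accesses $A$ only through products with adaptively chosen vectors.

**Theorem 8** *Let $\varphi$ be a stability function, and assume that $\nu>0$ or that $\varphi=\varphi_\theta$. Let $C\ge1$. A deterministic method with error at most $C\varepsilon$ on all of $\mathcal C(\varphi,1)$ uses at least $\lfloor c\,\varepsilon/\delta\rfloor$ products on some problem of this class. The constant $c>0$ depends only on $C$ and $\nu$, and on $\theta$ if $\nu=0$.*

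*Proof* For $\zeta\ge1$, put

$$\delta'=\zeta\delta,\qquad \rho'=\zeta^{2\nu/(2\nu+1)}\rho,\qquad \varepsilon'=\varphi(\delta',\rho').$$

We have $\varepsilon'\ge\zeta^{2\nu/(2\nu+1)}\varepsilon$. If $\nu=0$ and $\varphi=\varphi_\theta$, then $\varepsilon'=\zeta^\theta\varepsilon$. In either case we can fix $\zeta$, depending only on the stated parameters, so that $\varepsilon'>2C\varepsilon$.

Let $\sigma=\delta'/\varepsilon'$, $\lambda=\rho'/\varepsilon'$, and $p=\lfloor1/(8\sigma)\rfloor$. Then $p\ge\lfloor\varepsilon/(8\zeta\delta)\rfloor$, so it suffices to show that $p$ products are needed. We may assume that $p\ge1$. Then $\varepsilon'>\delta'$, which forces $\rho'>\delta'$ and hence $\lambda\ge1$.

Take $B$ and $y$ from Lemma 7, and let $n=n_0+p$. For $V=[v_1,\dots,v_{n_0}]\in\mathbb R^{n\times n_0}$ with orthonormal columns, define

$$A=I+V(B-I)V^T,\qquad L=\lambda I,\qquad x^\dagger=\varepsilon'Vy,\qquad b^\delta=Ax^\dagger=\tfrac12\varepsilon'y_1v_1.$$

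The singular values of $A$ lie in $[\sigma,1]$. By (15), $\omega(t,r)\le\min\{t/\sigma,r/\lambda\}\le\varphi(t,r)$. Condition (4) holds with

$$\|w\|\le(\lambda/\sigma)^{2\nu}\lambda\varepsilon'=(\rho'/\delta')^{2\nu}\rho'=E.$$

All these problems therefore belong to $\mathcal C(\varphi,1)$.

Suppose that the method always uses fewer than $p$ products. We choose $V$ while the method runs. First fix $v_1$, which determines $b^\delta$. When the $j$th query $z_j$ arrives, choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j,z_1,\dots,z_j$. All later columns will also be orthogonal to $z_j$. Since $B$ is bidiagonal, both $Az_j$ and $A^Tz_j$ are then determined by $v_1,\dots,v_{j+1}$, and the query can be answered.

When the method returns $x$, at most $p$ columns have been fixed. Choose the remaining columns orthogonal to all queries and to $x$, which is possible because $n=n_0+p$. The resulting problem is consistent with every answer, and

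$$\|x-x^\dagger\|^2\ge(\varepsilon')^2\sum_{i>p}y_i^2\ge(\varepsilon'/2)^2>(C\varepsilon)^2.$$

This is a contradiction. $\square$

We turn to the subspaces $\mathcal K_p^\gamma$. The next result bounds the distance from $x^\dagger$ to the subspace. It therefore applies however the projected problem is regularized, and in particular to the PIT-GKB method of [1].

**Theorem 9** *Let $\nu=0$, $0<\theta<1$, $C\ge1$, and $\varepsilon=\delta^\theta\rho^{1-\theta}$. There are $c,D_0>0$, depending only on $\theta$ and $C$, such that the following holds for $D\ge D_0$. For each $\gamma\in[0,1]$, some problem in $\mathcal C(\varphi_\theta,5)$ satisfies*

$$\operatorname{dist}(x^\dagger,\mathcal K_p^\gamma)>C\varepsilon\qquad\text{for all }p\le cD^{1-\theta/2}.$$

*For $\gamma=1$, the range can be extended to $p\le cD$. For $\gamma=0$, some problem in the class has distance at least $\rho/\sqrt2$ for all $p$.*

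*Proof* Put $a=(1-\theta)/\theta$, $\kappa=D^\theta=\rho/\varepsilon$, and $\psi(\lambda)=1-\gamma+\gamma\lambda^2$. Note that $\kappa^a=\varepsilon/\delta$. We use two examples.

*Example 1: the subspace misses the solution.* Let $\lambda\ge1$ be the solution of $\lambda^a\psi(\lambda)=D$. Define

$$A=\frac12\begin{bmatrix}1&1\\-\lambda^{-a}/\psi(\lambda)&\lambda^{-a}\end{bmatrix},\qquad L=\begin{bmatrix}1&0\\0&\lambda\end{bmatrix},\qquad x^\dagger=\rho e_1,\qquad b^\delta=\tfrac12\rho e_1.$$

Then (3) holds, $\|Lx^\dagger\|=\rho$, and $\|Ax^\dagger-b^\delta\|=\delta/2$.

We check (6) with $\Gamma=5$. If $|x_2|\le|x_1|/2$, then $\|Ax\|\ge|x_1|/4$. Hence $\|x\|\le5\|Ax\|$, and (6) follows from $\|x\|\le\|Lx\|$. Otherwise $\|x\|\le\sqrt5\,\|Lx\|/\lambda$. Since $\|A\|\le1$ and $\det A\ge\lambda^{-a}/4$, we also have $\|x\|\le4\lambda^a\|Ax\|$. These two bounds give (6), because $a\theta=1-\theta$.

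Let $v=(1,1/\psi(\lambda))^T$. Then $P_\gamma^{-1}A^Te_1=v/2$, and $Av$ is a multiple of $e_1$. Thus $\mathcal K_p^\gamma=\operatorname{span}\{v\}$ for all $p\ge1$, and

$$\operatorname{dist}(x^\dagger,\mathcal K_p^\gamma)=\frac{\rho}{\sqrt{1+\psi(\lambda)^2}}\ge\frac{\delta\lambda^a}{\sqrt2}.$$

For $\gamma=0$, the distance is $\rho/\sqrt2$.

The general assertion follows from this example unless $\lambda^a\le\sqrt2\,C\kappa^a$. In that case $\lambda\le c_1\kappa$, where $c_1=(\sqrt2\,C)^{1/a}$, and $\psi(\lambda)=D\lambda^{-a}\ge\kappa/(\sqrt2\,C)$. Put $\lambda_0=\kappa/(4C)$. Since $\psi(s)$ is nondecreasing and $\psi(s)/s^2$ is nonincreasing,

$$\psi(\lambda_0)\ge\Big(\frac{\lambda_0}{c_1\kappa}\Big)^2\psi(c_1\kappa)\ge c_2\kappa, \tag{16}$$

where $c_2>0$ depends only on $\theta$ and $C$.

*Example 2: the subspace approaches the solution slowly.* Assume that (16) holds or that $\gamma=1$. Let $\chi(s)=s^{-2a}/\psi(s)$, which decreases strictly from $\chi(1)=1$, and put $\sigma=\chi(\lambda_0)^{1/2}$. Under (16),

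$$1/\sigma=\lambda_0^a\,\psi(\lambda_0)^{1/2}\ge c_3D^{1-\theta/2}.$$

For $\gamma=1$, we have $1/\sigma=\lambda_0^{a+1}=c_4D$. The positive constants $c_3$ and $c_4$ depend only on $\theta$ and $C$. Choose $D_0$ so that $\lambda_0\ge1$ and $\sigma\le\frac18$.

Take $B$ and $y$ from Lemma 7, and let $T=B^TB$. Its spectrum lies in $[\chi(\lambda_0),1]$. Using the inverse function of $\chi$, define

$$L=\chi^{-1}(T),\qquad A=L^{-a},\qquad x^\dagger=(\rho/\lambda_0)\,y,\qquad b^\delta=Ax^\dagger.$$

The matrix $L$ is symmetric with spectrum in $[1,\lambda_0]$. Hence (3) holds and $\|Lx^\dagger\|\le\rho$. Hölder's inequality gives (6) with $\Gamma=1$.

We have $P_\gamma^{-1}A^TA=\chi(L)=T$, which is tridiagonal, and $P_\gamma^{-1}A^Tb^\delta=Tx^\dagger$ is a multiple of $e_1$. Therefore $\mathcal K_p^\gamma\subseteq\operatorname{span}\{e_1,\dots,e_p\}$. For $p\le1/(8\sigma)$, Lemma 7 gives

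$$\operatorname{dist}(x^\dagger,\mathcal K_p^\gamma)\ge\rho/(2\lambda_0)=2C\varepsilon.\qquad\square$$

The exponent $1-\theta/2$ in Theorem 9 is sharp. Consider any problem in $\mathcal C(\varphi_\theta,\Gamma)$ with $\nu=0$. Let $P=I+M/\kappa$, which is a multiple of $P_\gamma$ for $\gamma=1/(1+\kappa)$, and let $\alpha=D^{\theta-2}$. Let $x_\alpha$ solve $(A^TA+\alpha P)x=A^Tb^\delta$. Put $e=x_\alpha-x^\dagger$, $X=\|Ae\|/\delta$, and $Y=\|Le\|/\rho$.

By (6), $\|e\|\le\Gamma\varepsilon(X+Y)$. Testing the equation for $x_\alpha$ with $e$ gives

$$\|Ae\|^2+\alpha\|e\|_P^2\le\delta\|Ae\|+\alpha\rho\big(\|e\|+\|Le\|/\kappa\big).$$

Since $\alpha/\kappa=\delta^2/\rho^2$ and $\alpha\rho\varepsilon=\delta^2$, it follows that $X^2+Y^2\le(1+\Gamma)(X+Y)$. Thus $\|e\|\le2\Gamma(1+\Gamma)\varepsilon$.

The CG iterates for $x_\alpha$ with preconditioner $P$ lie in $\mathcal K_p^\gamma$, and the condition number is at most $1+1/\alpha$. The initial error in the energy norm is at most $2\rho$. It falls below $\sqrt\alpha\,\varepsilon$ after $O(D^{1-\theta/2}\log(2D))$ steps, and the iterate is then within $\varepsilon$ of $x_\alpha$.

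## 5 Conclusion

The slow convergence of priorconditioned subspaces observed in [1] is not a necessary price for using $L$. Varying the shift of $L^TL$ yields a subspace that retains the error bound of iterated Tikhonov regularization in general form. Under Hölder stability, or under logarithmic stability with $\nu>0$, the optimal worst-case number of products has the order of the optimal error divided by the noise level. Algorithm 2 attains this order without knowing the smoothness of the solution or the stability of the problem.

The lower bounds concern deterministic methods, and their examples depend on the noise level. Randomized methods, classes with a prescribed decay of singular values, and the practical performance of the algorithm are not studied here.
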